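\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avg}{\mathrm{avg}}

\title{\LARGE\bf Near-Optimal Centrality Rankings for Communication-Efficient Non-Bayesian Learning in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When agents learn by averaging beliefs, the best signals should go to the agents of highest eigenvector centrality, whatever the strengths of those signals. We ask whether such a ranking exists for the time-triggered min-rule of Mitra, Richards, and Sundaram, in which communication intervals grow geometrically at a rate $a>1$. Unless one signal dominates all others, the known guarantee is that an allocation is within a factor $a^D$ of optimal, where $D$ is the diameter of the network. For the average learning rate, we construct a ranking that uses no knowledge of the signal strengths and is within a factor $O(\min\{D,(\log n)^{1/3}\})$ of optimal on every $n$-agent network, uniformly in $a$. A constant factor is impossible: on some undirected networks, every ranking loses a factor $(\log n)^{1/13}$. When signals come in $g$ grades of quality, we show that the worst-case loss of the best ranking is $\Theta(\sqrt g)$. For the learning rate of the slowest agent, we show that it is exactly $a^{\lfloor D/2\rfloor}$.
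\end{abstract}

\section{Introduction}
In distributed hypothesis testing, the speed of learning depends on the quality of the agents' signals and on where in the network those signals are observed. For rules that average log-beliefs, the dependence is simple. A false hypothesis is rejected at a rate equal to the sum of the agents' relative entropies, weighted by their eigenvector centralities \cite{lalitha}. If the available signal structures can be sorted from best to worst, it is therefore optimal to hand them out in order of centrality, a principle due to Jadbabaie, Molavi, and Tahbaz-Salehi \cite{jad}. One ranking of the agents serves every sorted collection of signals and every pair of hypotheses.

Mitra, Richards, and Sundaram \cite{mitra} proposed a min-rule whose inter-communication intervals grow geometrically at a rate $a$. Under this rule, each hop divides a relative entropy by $a$, and an agent benefits only from the strongest attenuated source. They showed that a sufficiently dominant signal structure belongs at an agent of largest decay centrality or eccentricity centrality, depending on the objective. For all other cases, they bounded the suboptimality of an arbitrary allocation by $a^D$, where $D$ is the diameter. Attenuation by distance reappears in the later event-triggered rule of \cite{event}, but we know of no improvement on this allocation bound. These results say where a dominant signal should go, and they prompt two questions about the remaining ones. (i) Is there a ranking of \emph{all} the agents that plays the role of eigenvector centrality for this rule? (ii) If none is optimal, how close does the best one come? Our \textbf{contributions} are as follows.

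For the average learning rate, we construct a ranking that loses a factor $O(\min\{\sqrt g,(\log n)^{1/3},D\})$, where $n$ is the number of agents and $g$ is the number of distinct signal strengths. The bound does not depend on $a$. We prove that the order $\sqrt g$ is optimal and that a power of $\log n$ is unavoidable, even on undirected graphs. By comparison, sorting the agents by decay or eccentricity centrality can lose a factor of order $\sqrt n$. For the rate of the slowest agent, we determine the worst-case loss of the best ranking exactly: it is $a^{\lfloor D/2\rfloor}$.

When all informative signals are equally strong, our questions reduce to incremental submodular maximization \cite{nemhauser,bernstein} and incremental $k$-center clustering \cite{gonzalez,kozma}. There, each prefix of the ranking is judged separately. With unequal strengths, the prefixes are used together and must avoid serving the same agents. Our analysis of this interaction borrows three ideas. Lemma~\ref{lem:sqrt} adapts Fujii's square-root bound on the strategy representability gap of Bayesian games \cite{fujii}. Lemma~\ref{lem:cube} uses a sampling argument from committee selection \cite{cheng}. The set system in our lower bound follows the matching-contractor construction of Assadi et al.\ \cite{assadi}. The main new ingredients are a rounding argument that works for all signal strengths at once (Lemma~\ref{lem:round}), and an embedding of arbitrary set systems into undirected networks (Lemma~\ref{lem:embed}).

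\section{Model and Problem Formulation}
\textbf{Network Model:} A set $\mathcal V$ of $n\ge2$ agents communicates over a strongly-connected directed graph $\mathcal G$. We write $\mathcal N_i$ for the in-neighbors of $i$, $d(v,i)$ for the distance from $v$ to $i$, and $D$ for the diameter.

\textbf{Observation Model:} We use the model of \cite{mitra}. The true state $\theta^\star$ lies in a finite set $\Theta$. There are $n$ signal structures $l_1,\dots,l_n$, each a family of positive likelihoods $l_j(\cdot|\theta)$ on a finite set. An \emph{allocation} is a permutation $\sigma=(\sigma_1,\dots,\sigma_n)$ of $\mathcal V$. Under it, agent $\sigma_j$ observes signals that are i.i.d.\ over time with law $l_j(\cdot|\theta^\star)$. Let $K_j(\theta,\theta')$ be the relative entropy of $l_j(\cdot|\theta)$ with respect to $l_j(\cdot|\theta')$. Throughout, the structures are \emph{sorted}: for all $\theta\ne\theta'$,
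\[
K_1(\theta,\theta')\ge\dots\ge K_n(\theta,\theta'),\qquad K_1(\theta,\theta')>0 .
\]
The ordering holds, for example, if each $l_{j+1}$ is a noisier version of $l_j$.

\textbf{Learning Rule:} Fix an integer $a\ge2$, and let $t_1=1$ and $t_{k+1}=t_k+a^k$. Agent $i$ keeps the Bayesian posterior $\pi_{i,t}$ based on its own signals, and a belief $\mu_{i,t}$. Both start from positive priors. The belief changes only at the times $t_k$, when
\begin{equation}
\mu_{i,t_k}(\theta)\propto\min\big\{\pi_{i,t_k}(\theta),\ \min_{j\in\mathcal N_i}\mu_{j,t_k-1}(\theta)\big\}.
\label{eq:rule}
\end{equation}
Theorem 1 of \cite{mitra} states that, almost surely, for every agent $i$ and every $\theta\ne\theta^\star$,
\begin{equation}
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\ \ge\ \max_j\frac{K_j(\theta^\star,\theta)}{a^{d(\sigma_j,i)+1}}.
\label{eq:rate}
\end{equation}
Lemma~\ref{lem:exact} shows that equality holds, so our impossibility results concern the actual learning rates.

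The metrics $\rho_\avg$ and $\rho_{\min}$ of \cite{mitra} are the average and the minimum of these rates over the agents, for the least favorable pair of hypotheses. Call $K=(K_1,\dots,K_n)$ a \emph{profile} if $K_1\ge\dots\ge K_n\ge0$ and $K_1>0$. Its \emph{grades} are its distinct positive entries. Define
\begin{align*}
f_\avg(K,\sigma)&=\sum_{i\in\mathcal V}\max_jK_ja^{-d(\sigma_j,i)},\\
f_{\min}(K,\sigma)&=\min_{i\in\mathcal V}\max_jK_ja^{-d(\sigma_j,i)}.
\end{align*}
Then $\rho_\avg$ and $\rho_{\min}$ are the minima of $f_\avg/(an)$ and $f_{\min}/a$ over the profiles $K(\theta,\theta')$ with $\theta\neq\theta'$.

\begin{definition}(\textbf{Loss of a ranking}) A ranking is an allocation $\sigma$ chosen without knowledge of the profile. Its loss for the average rate is
\[
\Lambda_\avg(\sigma)=\sup_K\ \max_\tau\ \frac{f_\avg(K,\tau)}{f_\avg(K,\sigma)},
\]
where $\tau$ ranges over all allocations. We write $\Lambda^g_\avg(\sigma)$ when $K$ is restricted to at most $g$ grades, so that $\Lambda^n_\avg=\Lambda_\avg$. The loss $\Lambda_{\min}(\sigma)$ is defined likewise from $f_{\min}$.
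\end{definition}

The loss equals the worst factor by which $\sigma$ falls short of the optimal $\rho_\avg$ or $\rho_{\min}$, over all $\Theta$ and all sorted structures. One inequality follows by comparing allocations one pair of hypotheses at a time. For the other, every profile is realized by binary symmetric signals with two hypotheses, for which $K(\theta_1,\theta_2)=K(\theta_2,\theta_1)$. Our \textbf{objective} is to determine how small the loss can be made.

\section{A Level-by-Level Ranking Rule}
\label{sec:rule}
We first treat the average rate. For $S\subseteq\mathcal V$, let $x_S$ be the vector with entries $x_S(i)=\max_{v\in S}a^{-d(v,i)}$, with $x_\emptyset=0$ and $x_v=x_{\{v\}}$. Maxima and positive parts of vectors are entrywise, and $\|\cdot\|$ is the $1$-norm. Thus $\|x_v\|-1$ is the decay centrality of $v$ with parameter $1/a$.

Let $L=\lceil\log_2n\rceil$, and call $\ell\in\{0,\dots,L-1\}$ a \emph{level}. For a sequence of sets $S=(S_0,\dots,S_{L-1})$ and a vector $c\in[0,\infty)^L$, put
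\[
h(c,S)=\big\|\max_\ell c_\ell\,x_{S_\ell}\big\|.
\]
We call $S$ a \emph{plan} if $|S_\ell|=2^\ell$ for all $\ell$, and write $h^*(c)$ for the maximum of $h(c,S)$ over plans. Let $\mathcal C_g$ be the finite set of nonzero vectors $c$ whose nonzero entries are strictly decreasing, lie in $\{1,\frac12,\dots,2^{-L}\}$, and number at most $g$. The ranking is built from $\mathcal G$, $a$, and $g$ as follows.

\begin{itemize}
\item \textbf{Greedy base:} Choose distinct agents $u_1,\dots,u_n$ in turn, each maximizing the increase of $\|x_{\{u_1,\dots,u_j\}}\|$. Let $B_\ell=\{u_1,\dots,u_{2^\ell}\}$.
\item \textbf{Random plan:} Choose a distribution over plans $S$ that maximizes $\min_{c\in\mathcal C_g}\E\,h(c,S)/h^*(c)$. Let $P_\ell$ be the law of a uniformly chosen member of $S_\ell$.
\item \textbf{Sampling:} Independently for each $\ell$, let $W_\ell$ consist of $2^\ell$ independent draws from $P_\ell$. Put $R_\ell=B_\ell\cup W_\ell$.
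\item \textbf{Listing:} List $u_1$, then the members of $R_0,R_1,\dots$, and then all other agents, skipping repetitions.
\end{itemize}

The first agent has the largest decay centrality. The ranking is therefore optimal for $\rho_\avg$ in the dominant-signal case of \cite[Proposition~1]{mitra}. The random plan hedges against the unknown signal strengths. The greedy base limits the effect of any single sampled agent, which allows one sample to serve all profiles. Our concern is the quality of the ranking, and we make no claim about running time.

\section{Main Results and Discussion}
The following two theorems are proved in Section~\ref{sec:proofs}.

\begin{theorem}
There is an absolute constant $C$ such that, for every $a\ge2$, every $g\ge1$, and every strongly-connected $\mathcal G$, some ranking $\sigma$ satisfies
\[
\Lambda^g_\avg(\sigma)\le C\min\big\{\sqrt g,\ (\log n)^{1/3},\ D\big\}.
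\]
The rule of Section~\ref{sec:rule} produces such a ranking with probability at least $1/2$.
\label{thm:upper}
\end{theorem}

\begin{theorem}
Fix any $a\ge2$.
\begin{enumerate}
\item[(i)] For every $g\ge1$, there is a connected undirected graph on which every ranking has $\Lambda^g_\avg(\sigma)\ge\sqrt g/16$.
\item[(ii)] There are arbitrarily large connected undirected graphs on which every ranking has $\Lambda_\avg(\sigma)\ge(\log n)^{1/13}$.
\end{enumerate}
\label{thm:lower}
\end{theorem}

\textbf{Implications of Theorem~\ref{thm:upper}:} Taking $g=n$, a designer who knows only which signal structures are better can guarantee an $\Omega((\log n)^{-1/3})$ fraction of the optimal $\rho_\avg$. The guarantee holds for any number of hypotheses, and for each pair of hypotheses separately. In contrast with the bound $a^D$ of \cite[Proposition~2]{mitra}, it does not deteriorate as communication becomes sparser.

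\textbf{Implications of Theorem~\ref{thm:lower}:} No centrality measure is optimal, or even optimal up to a constant, for rule \eqref{eq:rule}. This remains true if the measure depends on $a$, breaks ties in the best way, and takes unlimited time to compute. The obstruction comes from sparse communication: for $a=1$, the right side of \eqref{eq:rate} does not depend on the allocation.

\textbf{Tightness:} In terms of the number of grades, the worst-case loss of the best ranking is $\Theta(\sqrt g)$. In terms of the number of agents, it is $(\log n)^{\Theta(1)}$. We do not determine this exponent; our bounds place it between $1/13$ and $1/3$.

\section{Proofs of the Main Results}
\label{sec:proofs}
We begin by confirming that the metrics describe the true rates.

\begin{lemma}
Equality holds in \eqref{eq:rate} almost surely.
\label{lem:exact}
\end{lemma}
\begin{proof}
The normalizing sum in \eqref{eq:rule} is at most $\sum_\theta\pi_{i,t_k}(\theta)=1$, so $\mu_{i,t_k}(\theta)$ is at least the minimum displayed there. By induction, it is at least the smallest of the priors $\mu_{v,0}(\theta)$ and the numbers $\pi_{v,t_r}(\theta)$ with $v\in\mathcal V$ and $1\le r\le k-d(v,i)$. The strong law of large numbers gives $-\log\pi_{\sigma_j,t}(\theta)=K_j(\theta^\star,\theta)t+o(t)$. Hence
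\[
-\log\mu_{i,t_k}(\theta)\le\max_jK_j(\theta^\star,\theta)\,t_{k-d(\sigma_j,i)}+o(t_k).
\]
The belief is unchanged at time $t_{k+1}-1$, and $t_{k-d}/(t_{k+1}-1)\to a^{-d-1}$ for each fixed $d$.
\end{proof}

For Theorem~\ref{thm:upper}, write $F_\ell=\|x_{B_\ell}\|$, with $B_{-1}=\emptyset$. The gain from adding an agent to a set can only shrink as the set grows, so the successive greedy gains are nonincreasing. Compare the next gain after $B_\ell$ with the average of all earlier gains, and with the average over $B_\ell\setminus B_{\ell-1}$. For every agent $v$, this gives
\begin{equation}
\|(x_v-x_{B_\ell})_+\|\le2^{-\ell}\min\{F_\ell,\ 2(F_\ell-F_{\ell-1})\}.
\label{eq:greedy}
\end{equation}
The next lemma passes from profiles to levels.

\begin{lemma}
If $h^*(c)\le\Gamma\,h(c,R)$ for all $c\in\mathcal C_g$, then the ranking $\sigma$ of Section~\ref{sec:rule} has $\Lambda^g_\avg(\sigma)\le7+16\Gamma$.
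\label{lem:reduce}
\end{lemma}
\begin{proof}
Take a profile with at most $g$ grades, scaled so that $K_1=1$. Let $\hat K_j$ be $K_j$ rounded down to a power of two, except that $\hat K_j=0$ if $j>n$ or $K_j<2^{-L}$. Then $\hat K_j\le K_j\le2\hat K_j+1/n$ for $j\le n$. Put $b_\ell=\hat K_{2^{\ell+2}}$. Let $c_\ell=b_\ell$ if $\ell$ is the last level with that value of $b$, and $c_\ell=0$ otherwise. Then $c\in\mathcal C_g\cup\{0\}$.

The members of $R_\ell$ lie in the first $2^{\ell+2}$ positions of $\sigma$, and $\sigma_1=u_1$. Therefore $f_\avg(K,\sigma)\ge\max\{F_0,h(c,R)\}$, where $F_0\ge1$.

Now let $\tau$ be any allocation. Its first three positions contribute at most $3F_0$ to $f_\avg(\hat K,\tau)$. Any other position $j$ lies in $[2^{r+2},2^{r+3})$ for some level $r$. If $\ell\ge r$ is the last level with $b_\ell=b_r$, then $\hat K_j\le c_\ell$ and $j\le8\cdot2^\ell$. The sets $\{\tau_j:j\le8\cdot2^\ell\}$ can be covered, level by level, by eight plans. Thus
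\[
f_\avg(K,\tau)\le1+2f_\avg(\hat K,\tau)\le1+6F_0+16h^*(c),
\]
and the claim follows.
\end{proof}

We next show that the sampled sets do nearly as well as the random plan, for all coefficient vectors at once. We use McDiarmid's inequality \cite{mcdiarmid}: if changing one of $N$ independent inputs changes a function by at most $1/N$, then the function falls more than $\eta$ below its mean with probability at most $e^{-2N\eta^2}$.

\begin{lemma}
There is an absolute constant $C_0$ such that, with probability at least $1/2$ over the sampling step,
\[
\E_S\,h(c,S)\le C_0\,h(c,R)\quad\text{for all }c\in[0,\infty)^L.
\]
\label{lem:round}
\end{lemma}
\begin{proof}
By homogeneity, it suffices to treat vectors with $\max_rc_rF_r=1$. For these, $h(c,R)\ge1$. Define
\begin{align*}
z_\ell(c)&=\max\big\{c_\ell x_{B_\ell},\ \max_{r<\ell}c_rx_{R_r}\big\},\\
\phi_\ell(c,W)&=\|(c_\ell x_W-z_\ell(c))_+\|.
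\end{align*}
Fix $\ell$ and condition on $W_0,\dots,W_{\ell-1}$. We make three observations.

First, $\E\phi_\ell(c,W_\ell)\ge\frac12\E_S\phi_\ell(c,S_\ell)$. To see this, fix an agent $i$ and a number $s>z_\ell(c)(i)$, and let $U=\{v:c_\ell x_v(i)>s\}$. If $S_\ell$ meets $U$ with probability $q$, then $P_\ell(U)\ge q2^{-\ell}$. So $W_\ell$ meets $U$ with probability at least $1-e^{-q}\ge q/2$. Integrating over $s$ and summing over $i$ proves the inequality.

Second, by \eqref{eq:greedy}, adding one agent to $W$ increases $\phi_\ell(c,W)$ by an amount between $0$ and $c_\ell F_\ell2^{-\ell}\le2^{-\ell}$. Hence McDiarmid's inequality applies to $\phi_\ell(c,W_\ell)$ with $N=2^\ell$.

Third, $\phi_\ell$ depends on $c$ only through $y=(c_rF_r)_{r\le\ell}\in[0,1]^{\ell+1}$. By \eqref{eq:greedy}, $\|x_{B_r\cup W}\|\le2F_r$ whenever $|W|\le2^r$. Changing $c_r$ by $\delta$ changes $(c_\ell x_W-z_\ell(c))_+$ entrywise by at most $|\delta|x_{R_r}$ if $r<\ell$, and by at most $|\delta|x_{B_\ell\cup W}$ if $r=\ell$. So for $|W|\le2^\ell$, the function $\phi_\ell$ is $2$-Lipschitz in $y$ for the $1$-norm.

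The grid of spacing $2^{-\ell}/(\ell+1)$ in $[0,1]^{\ell+1}$ has $N_\ell=(1+(\ell+1)2^\ell)^{\ell+1}$ points, and comes within $2^{-\ell}$ of every $y$. Apply McDiarmid's inequality at each grid point, with
\[
\eta_\ell=\sqrt{2^{-\ell-1}\ln(2^{\ell+2}N_\ell)}.
\]
With probability at least $1-2^{-\ell-2}$, all $c$ under consideration then satisfy
\begin{equation}
\phi_\ell(c,W_\ell)\ge\tfrac12\E_S\phi_\ell(c,S_\ell)-\epsilon_\ell,
\label{eq:level}
\end{equation}
where $\epsilon_\ell=\eta_\ell+2^{2-\ell}=O((\ell+1)2^{-\ell/2})$. With probability at least $1/2$, \eqref{eq:level} holds at every level.

Finally, let $Z_\ell=\max_{r\le\ell}c_rx_{R_r}$ and $Z_{-1}=0$. Then $Z_{\ell-1}\le z_\ell(c)\le Z_\ell$, and $\phi_\ell(c,W_\ell)=\|Z_\ell\|-\|z_\ell(c)\|$. Consequently,
\begin{align*}
\textstyle\sum_\ell\phi_\ell(c,W_\ell)&\le h(c,R),\\
h(c,S)&\le h(c,R)+\textstyle\sum_\ell\phi_\ell(c,S_\ell).
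\end{align*}
Combining these with \eqref{eq:level} gives $\E_Sh(c,S)\le3h(c,R)+2\sum_\ell\epsilon_\ell$. We may take $C_0=3+2\sum_{\ell=0}^\infty\epsilon_\ell$.
\end{proof}

It remains to show that a good random plan exists. The next two lemmas construct a plan against a known distribution of $c$.

\begin{lemma}
Let $g\ge1$. Let $(c,S)$ be a random pair with finitely many values, where $S$ is a plan and $c$ has at most $g$ nonzero entries. There is a random plan $S'$, independent of $(c,S)$, such that $\E h(c,S)\le3\sqrt g\,\E h(c,S')$.
\label{lem:sqrt}
\end{lemma}
\begin{proof}
Draw the sets $S'_\ell$ independently, with
\[
\Prob(S'_\ell=U)=\E[c_\ell\mathbf 1\{S_\ell=U\}]/\E c_\ell .
\]
If $\E c_\ell=0$, choose $S'_\ell$ arbitrarily. Fix an agent $i$, and put $X_\ell=x_{S_\ell}(i)$, $X'_\ell=x_{S'_\ell}(i)$, and $M=\max_\ell c_\ell X'_\ell$. Let $\xi_\ell$ be the largest number with $\Prob(X'_\ell\ge\xi_\ell)\ge1/\sqrt g$, so that $\Prob(X'_\ell>\xi_\ell)<1/\sqrt g$. We have
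\begin{equation}
\max_\ell c_\ell X_\ell\le\max_\ell c_\ell\xi_\ell+\sum_\ell c_\ell(X_\ell-\xi_\ell)_+ .
\label{eq:split}
\end{equation}
By the choice of $\xi_\ell$, the first term on the right is at most $\sqrt g\,\E[M\mid c]$.

Let $Y_\ell=c_\ell(X'_\ell-\xi_\ell)_+$. By the choice of $S'_\ell$, the second term has expectation $\sum_\ell\E Y_\ell$. Let $J_\ell$ count the levels $r\ne\ell$ with $Y_r>0$. Since $M$ is at least the average of the positive $Y_\ell$,
\[
M\ge\sum_\ell Y_\ell/(1+J_\ell).
\]
Given $c$, the count $J_\ell$ is independent of $Y_\ell$ and has mean at most $\sqrt g$. Jensen's inequality therefore gives $\sum_\ell\E Y_\ell\le(1+\sqrt g)\E M$. Taking expectations in \eqref{eq:split} and summing over $i$ completes the proof.
\end{proof}

\begin{lemma}
Let $c$ be random with finitely many values, each satisfying $h^*(c)=1$. There is a random plan $S'$, independent of $c$, such that $\E h(c,S')\ge1/(14L^{1/3})$.
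\label{lem:cube}
\end{lemma}
\begin{proof}
For each value of $c$, fix an optimal plan $S(c)$, and assign each agent $i$ to one level that maximizes $c_\ell x_{S_\ell(c)}(i)$. Let $y_\ell(c)$ be the sum of $x_{S_\ell(c)}(i)$ over the agents assigned to $\ell$. Then $\sum_\ell c_\ell y_\ell(c)=1$.

Let $p=\lceil L^{1/3}\rceil$, draw independent copies $c^1,\dots,c^p$ of $c$, and put
\[
T=\{\ell:\ y_\ell(c)>\max_ky_\ell(c^k)\}.
\]
By symmetry, each level belongs to $T$ with probability at most $1/(p+1)$. We can thus fix values of $c^1,\dots,c^p$ for which $\E|T|\le L^{2/3}$. The event $A=\{|T|\le2L^{2/3}\}$ then has probability at least $1/2$.

Let $k(\ell)$ maximize $y_\ell(c^k)$, and define a plan by $S^{(1)}_\ell=S_\ell(c^{k(\ell)})$. For fixed $k$, different levels are assigned disjoint sets of agents under $c^k$. Hence
\[
h(c,S^{(1)})\ge\sum_{\ell:k(\ell)=k}c_\ell\,y_\ell(c^k).
\]
Summing over $k$ gives $\sum_{\ell\notin T}c_\ell y_\ell(c)\le p\,h(c,S^{(1)})$.

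Set $\tilde c_\ell=c_\ell$ if $A$ occurs and $\ell\in T$, and $\tilde c_\ell=0$ otherwise. On $A$, we obtain $1\le p\,h(c,S^{(1)})+h(\tilde c,S(c))$. Apply Lemma~\ref{lem:sqrt} to $(\tilde c,S(c))$ with $g=2L^{2/3}$, drawing the resulting plan $S^{(2)}$ independently of $c$. Since $\tilde c\le c$,
\[
\tfrac12\le p\,\E h(c,S^{(1)})+3\sqrt2\,L^{1/3}\,\E h(c,S^{(2)}).
\]
The two coefficients sum to at most $7L^{1/3}$, so one of the two plans has the required value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the finite zero-sum game in which one player picks a plan $S$, the other picks $c\in\mathcal C_g$, and the first receives $h(c,S)/h^*(c)$. Given a mixed strategy of the second player, apply Lemmas~\ref{lem:sqrt} and~\ref{lem:cube} to $c/h^*(c)$ and an optimal plan for it. They supply a response with expected payoff at least $1/\min\{3\sqrt g,14L^{1/3}\}$. By the minimax theorem, the random plan of Section~\ref{sec:rule} earns at least this much against every $c\in\mathcal C_g$. By Lemma~\ref{lem:round}, with probability at least $1/2$,
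\[
h^*(c)\le C_0\min\{3\sqrt g,14L^{1/3}\}\,h(c,R)\quad\text{for all }c\in\mathcal C_g.
\]
For the bound in terms of $D$, note that \eqref{eq:greedy} gives
\[
h^*(c)\le h(c,B)+2\sum_{i\in\mathcal V}\sum_\ell c_\ell\big(x_{B_\ell}(i)-x_{B_{\ell-1}}(i)\big).
\]
For each $i$, the nondecreasing sequence $x_{B_\ell}(i)$ takes at most $D+1$ positive values. So the inner sum has at most $D+1$ nonzero terms, each at most $\max_\ell c_\ell x_{B_\ell}(i)$. Hence $h^*(c)\le(2D+3)h(c,B)\le(2D+3)h(c,R)$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

We turn to the lower bounds. The network in the next lemma forces a ranking to divide each of $N$ budgets among clusters of agents. The profile, which is chosen afterwards, decides which budgets count.

\begin{lemma}
Let $H_1,\dots,H_N\subseteq\{1,\dots,M\}$. There is a connected undirected graph with $\log n=O(N\log(aNM))$ and the following property. For every ranking $\sigma$, there are numbers $p_{k,e}\ge0$, vanishing for $e\notin H_k$ and satisfying $\sum_ep_{k,e}\le1$, such that
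\[
\Lambda^{|T|}_\avg(\sigma)\ge\frac{\frac34|T|}{5+\sum_{e}\min\{1,\sum_{k\in T}p_{k,e}\}}
\]
for every nonempty $T$ whose sets $(H_k)_{k\in T}$ have distinct representatives.
\label{lem:embed}
\end{lemma}
\begin{proof}
\emph{The graph.} Let $Q=a^b$, where $b$ is the least positive integer with $Q\ge\max\{N,M\}$. Create $M$ clusters, each consisting of $Q^{3N+1}$ vertices called \emph{hubs}. For each $k\in\{1,\dots,N\}$ and each $e\in H_k$, partition cluster $e$ into $Q^{2k}$ equal \emph{cells}. Give each cell a new vertex, called a \emph{site of tier $k$}. Join it to each hub of the cell by a private path of length $b(2N-k)$. To make the graph connected, add one site of tier $0$, whose cell consists of all hubs and whose private paths have length $2bN$.

Let $n_0$ be the number of vertices so far, and attach $an_0$ leaves to every hub. Since $n_0\le MQ^{3N+1}(1+2bN(N+1))$, the bound on $\log n$ holds.

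\emph{The profile.} Given $T$, let $k(j)$ be the least $k\in T$ with $j\le Q^{2k}$, and set $K_j=Q^{-k(j)}$. If there is no such $k$, set $K_j=0$. This profile has $|T|$ grades. Put $w=Q^{N+1}$, and note that $\sum_jK_j\le\sum_{k\in T}Q^k\le w$.

Let $f_H(K,\tau)$ be the part of the sum $f_\avg(K,\tau)$ that comes from the hubs. From any other vertex, a leaf is exactly one step farther away than its hub. The leaves therefore contribute at least $n_0f_H$ and at most $n_0f_H+\sum_jK_j$. The other vertices contribute at most $n_0$. For every allocation $\tau$, it follows that
\begin{equation}
f_H(K,\tau)\le f_\avg(K,\tau)/n_0\le f_H(K,\tau)+2w.
\label{eq:hubs}
\end{equation}

\emph{A good allocation.} For $k\in T$, between $\frac34Q^{2k}$ and $Q^{2k}$ positions have $k(j)=k$. Place them at distinct tier-$k$ sites of the cluster that represents $H_k$. At least three quarters of the hubs in that cluster then receive a value of at least $Q^{-k}Q^{k-2N}=Q^{-2N}$. Hence some $\tau$ has $f_H(K,\tau)\ge\frac34|T|w$.

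\emph{The ranking.} The \emph{home} of a hub is itself, and the home of a leaf is its hub. The site of a site is itself. The home and the site of an interior vertex of a private path are the two ends of that path. Define $p_{k,e}$ as $Q^{-2k}$ times the number of $j\le Q^{2k}$ for which $\sigma_j$ has a site of tier $k$ belonging to cluster $e$. These numbers do not depend on $T$, and they satisfy the stated constraints.

Let $i$ be a hub other than the home of $\sigma_j$, and take a shortest path from $\sigma_j$ to $i$. If it contains another hub, it traverses two private paths and has length at least $2bN$. Otherwise, it passes through the site of $\sigma_j$, say of tier $k'$. In that case $i$ lies in the cell of this site, and the length is at least $b(2N-k')$. With $k=k(j)$, each positive term $K_jx_{\sigma_j}(i)$ at a hub is therefore of one of four types.
\begin{enumerate}
\item[(a)] The hub $i$ is the home of $\sigma_j$. These terms sum to at most $\sum_jK_j\le w$.
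\item[(b)] The path contains another hub, or $k'<k$. Such a term is at most $Q^{-2N-1}$. The maxima of these terms, summed over all hubs, total at most $MQ^N\le w$.
\item[(c)] The path contains no other hub, and $k'>k$. The terms of position $j$ sum to at most $Q^{-k}Q^{k'-2N}Q^{3N+1-2k'}\le wQ^{-2k-1}$. Over all positions, they total at most $Nw/Q\le w$.
\item[(d)] The path contains no other hub, and $k'=k$. Such a term is at most $Q^{-2N}$. In cluster $e$, these terms occur at no more than a fraction $\min\{1,\sum_{k\in T}p_{k,e}\}$ of the hubs.
\end{enumerate}
Thus $f_H(K,\sigma)\le w(3+\sum_e\min\{1,\sum_{k\in T}p_{k,e}\})$. Together with \eqref{eq:hubs}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $I_1,\dots,I_s\subseteq\{1,\dots,m\}$ be sets of size $r$ with $|I_i\setminus I_j|\ge\delta$ for $i\ne j$. Index the $N=q^m$ tiers by the strings $k\in\{1,\dots,q\}^m$, in any order. Index the $M=sq^r$ clusters by the pairs $(i,y)$ with $y\in\{1,\dots,q\}^{I_i}$. Apply Lemma~\ref{lem:embed} to
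\[
H_k=\{(i,k|_{I_i}):1\le i\le s\},
\]
and fix a ranking $\sigma$.

Choose $i$ uniformly, and choose a uniform string on the complement of $I_i$. Let $T$ consist of its $q^r$ extensions. The clusters $(i,k|_{I_i})$, $k\in T$, are distinct representatives. For each $j\ne i$, the strings in $T$ have at most $q^{r-\delta}$ restrictions to $I_j$. So the clusters with first index $j$ contribute at most $q^{r-\delta}$ to the sum over $e$ in Lemma~\ref{lem:embed}. Those with first index $i$ contribute at most $\sum_{k\in T}p_{k,(i,k|_{I_i})}$, whose expectation is
\[
\frac{q^{r-m}}{s}\sum_k\sum_{e\in H_k}p_{k,e}\le\frac{q^r}{s}.
\]
Some choice of $T$ therefore gives
\begin{equation}
\Lambda^{q^r}_\avg(\sigma)\ge\frac{\frac34q^r}{5+q^r/s+(s-1)q^{r-\delta}}.
\label{eq:general}
\end{equation}

For (i), take $m=s=\lfloor\sqrt g\rfloor$, $I_i=\{i\}$, $r=\delta=1$, and $q=s^2\le g$. The right side of \eqref{eq:general} equals $3s^2/(8s+16)\ge s/8\ge\sqrt g/16$.

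For (ii), take $q=2$, $m$ a large multiple of $6$, $r=m/2$, and $\delta=m/6$. Select the sets $I_i$ one at a time. Each selected set rules out only sets within Hamming distance $m/3$ of it. There are at most $2^{0.919m}$ of those, since the binary entropy of $1/3$ is below $0.919$. As $\binom{m}{m/2}\ge2^m/(m+1)$, we can select $s=\lfloor2^{0.08m}\rfloor$ sets.

Now $s^2\le2^\delta$, so for large $m$ the denominator in \eqref{eq:general} is at most $3\cdot2^r/s$. Hence $\Lambda_\avg(\sigma)\ge s/4$. For fixed $a$, we have $\log n=O(m2^m)$ and $n\to\infty$. Since $0.08>1/13$, the claim follows for all large $m$.
\end{proof}

\section{An Example}
The two centralities that locate a dominant signal in \cite{mitra} perform poorly as rankings. Let $a=2$ and $k\ge4$. Take a path $v_1,\dots,v_k$, attach $k$ leaves to each $v_j$, and add a clique of $10k$ agents, all adjacent to $v_1$. Then $n=k^2+11k$. Consider the profile with $k$ entries equal to $1$ and the rest equal to $0$. Placing the informative signals on the path gives $f_\avg\ge k^2/2$.

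Every clique member $v$ has $\|x_v\|>5k$. On the other hand, $\|x_{v_j}\|\le3+3k/2+10k\cdot2^{-j}$, and a leaf $v$ of $v_j$ has $\|x_v\|\le1+\|x_{v_j}\|/2$. The $k$ agents of largest decay centrality therefore lie in the clique or at $v_1$, and they yield $f_\avg\le13k$. The $k$ agents of smallest eccentricity lie among the one or two middle vertices of the path and their neighbors, and they also yield $f_\avg=O(k)$. Both rankings lose a factor $\Omega(\sqrt n)$, because their top agents serve the same part of the network. On this graph, Theorem~\ref{thm:upper} gives a loss of $O(1)$ for one grade, and of $O((\log n)^{1/3})$ for arbitrary profiles.

\section{Ranking for the Slowest Agent}
For the metric $\rho_{\min}$, the worst-case loss can be found exactly. It is at most the square root of the bound $a^D$ for arbitrary allocations.

\begin{theorem}
Let $r=\lfloor D/2\rfloor$, and let $S$ be a smallest set of agents from which every agent can be reached in at most $r$ steps. Every ranking that lists $S$ first has $\Lambda_{\min}(\sigma)\le a^r$. Conversely, for every $D\ge1$, there is a strongly-connected directed graph of diameter $D$ on which every ranking has $\Lambda_{\min}(\sigma)\ge a^r$.
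\label{thm:min}
\end{theorem}
\begin{proof}
Let $k=|S|$. A ranking that lists $S$ first satisfies
\[
f_{\min}(K,\sigma)\ge\max\{K_1a^{-D},\ K_ka^{-r}\}.
\]
Let $\tau$ be any allocation. By the minimality of $S$, some agent is at distance at least $r+1$ from each of $\tau_1,\dots,\tau_{k-1}$. Considering that agent gives
\[
f_{\min}(K,\tau)\le\max\{K_1a^{-r-1},\ K_k\}.
\]
Since $D-r-1\le r$, the ratio is at most $a^r$.

The converse is trivial for $D=1$, so let $D\ge2$. Take labels $\alpha,\beta,\gamma$ and two further disjoint sets $X,Y$ of $2D+2$ labels each. Say that $\alpha$ \emph{controls} $X\cup\{\gamma\}$, that $\beta$ controls $Y$, and that $\gamma$ controls $X\cup Y$. Each label $z$ has a chain of vertices $z_0,\dots,z_{D-1}$. The edges are:
\begin{itemize}
\item $z_s\to z_{s-1}$ and $z_0\to z_s$, for all $s\ge1$;
\item $v\to z_{D-1}$, for every vertex $v\ne z_{D-1}$;
\item $y_0\to z_s$ for all $s\ge r-1$, whenever $y$ controls $z$.
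\end{itemize}
All distances are at most $D$. The vertex $y_0$ reaches its own chain, and every chain that $y$ controls, within $r$ steps. If $v$ lies outside the chain of $z$, then considering the last entry of a path into that chain gives
\begin{equation}
d(v,z_0)=\min\Big\{D,\ r+\min_{y\text{ controls }z}d(v,y_0)\Big\}\ge r.
\label{eq:chain}
\end{equation}
No label controls $\alpha$ or $\beta$. So $\alpha_0$ and $\beta_0$ are at distance $D$ from every vertex outside their respective chains, and the diameter is $D$. Fix a ranking $\sigma$.

Suppose first that $\sigma_1$ lies in the chain of $\gamma$. Take $K=(1,1,0,\dots,0)$. Placing the two signals at $\alpha_0$ and $\beta_0$ gives $f_{\min}\ge a^{-r}$. One of the chains of $\alpha$ and $\beta$ contains neither $\sigma_1$ nor $\sigma_2$, so $f_{\min}(K,\sigma)=a^{-D}\le a^{-2r}$.

Otherwise, take $K_1=1$, $K_2=\dots=K_{2D+1}=a^{-r}$, and all other entries zero. Placing the first signal at $\gamma_0$, and the next $2D$ on the chains of $\alpha$ and $\beta$, gives $f_{\min}\ge a^{-r}$. Let $Z=X$ if $\sigma_1$ lies outside the chain of $\alpha$, and $Z=Y$ otherwise. Some $z\in Z$ has a chain containing none of $\sigma_1,\dots,\sigma_{2D+1}$. By \eqref{eq:chain}, $d(\sigma_j,z_0)\ge r$ for each of these agents. Moreover, $\sigma_1$ lies outside the chains of both labels that control $z$, so \eqref{eq:chain} gives $d(\sigma_1,z_0)\ge2r$. Hence $f_{\min}(K,\sigma)\le a^{-2r}$ in this case too.
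\end{proof}

The ranking in Theorem~\ref{thm:min} depends only on the graph, so the same ranking works for every $a$. The lower bound needs just two grades. Thus the loss for the slowest agent can be exponential in the diameter even for a class of profiles on which the loss for the average rate is bounded by a constant.

\section{Conclusion}
We studied whether a single ranking of the agents can allocate sorted signal structures well under the time-triggered min-rule. For the average learning rate, the best ranking has worst-case loss $\Theta(\sqrt g)$ with $g$ grades of signals, and $(\log n)^{\Theta(1)}$ in general, however sparse the communication. For the slowest agent, its worst-case loss is exactly $a^{\lfloor D/2\rfloor}$. Two questions remain open: the exact exponent of $\log n$ for the average rate, and the exact loss for the slowest agent on undirected graphs.

\end{document}
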